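# Transporting causal effects from sources that differ for different reasons

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowing which covariates make a source population differ from a target population lowers the variance of a transported treatment effect. We ask what such knowledge is worth when there are several sources, each differing from the target through its own covariates and mediators. The answer is given by a Gibbs sampler that moves between participants by matching on those variables. The semiparametric efficiency bound is an outcome term plus the summed autocovariances of the sampler, and no regular estimator exists if the sum diverges. The bound can be finite with no target data at all. When the sampler mixes rapidly, a one-step estimator built from ordinary supervised fits attains it. We also prove that, at every law and every sample size $n$, no estimator is locally more accurate than $n$ steps of Gibbs sampling, up to a constant. For finite and for staggered stratifications, a single matching estimator achieves this accuracy at every law, apart from outcome noise. This yields minimax rates slower than $n^{-1/2}$ even under perfect overlap.

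## 1 Introduction

A treatment effect estimated in one population is often wanted for another. The two may differ both in their baseline covariates and in how treatment acts on intermediate variables (Rudolph and van der Laan, 2017). Building on Rudolph et al. (2025), Zhang et al. (2026) showed that the transported effect can be estimated more precisely if one knows a transformation $V$ of the covariates that accounts for the baseline difference. Their Lemma 1 gives the exact reduction in variance.

That lemma concerns one source, but their housing application has two: New York and Chicago are merged, and the effect is transported to Los Angeles. If the two cities differ from Los Angeles through different variables $V_1$ and $V_2$, the merged source generally requires $V=(V_1,V_2)$. Each added source then enlarges $V$, and the gain disappears once $V$ exhausts the covariates. Yet each city is informative about the variables on which the other is unrepresentative. We therefore ask: *what replaces Lemma 1 when every source has its own $V$?*

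Most work on multiple sources assumes that they share different factors of one factorization of the target law. Bareinboim and Pearl (2016) review identification in that setting, and Li and Luedtke (2023) and Qiu et al. (2024) construct efficient estimators. The conditional laws given $V_1$ and given $V_2$ do not in general fit into one factorization. The closest work is Graham et al. (2024), who allow different factorizations and characterize the influence functions of pathwise differentiable parameters. One of their examples combines a cohort with a case-control study. For subsets of coordinates our model is of the type they consider, and our Theorem 1 can be read as an explicit evaluation of their characterization. It is classical that conditional laws can determine a joint law (Besag, 1974; Arnold and Press, 1989). Gill et al. (1988) treat several biased samples with known selection functions.

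We make three contributions. First, we express the efficiency bound through a Markov chain on the observed data and obtain the multi-source form of Lemma 1 (Theorem 1 and Corollary 1). Second, we attain the bound without requiring target data or numerical integration over mediators (Theorems 3 and 4). Third, we prove finite-sample lower and upper bounds that do not require pathwise differentiability (Theorems 2 and 5). These last results lie outside the data fusion theory above and, to our knowledge, have no counterpart in it.

Several of our tools come from elsewhere. The finiteness criterion joins those of van der Vaart (1991) and Kipnis and Varadhan (1986). Greenwood et al. (1998) derived information bounds when the data are the output of a Gibbs sampler. Links between mixing and statistical accuracy appear for pseudolikelihood (Koehler et al., 2023) and for finite choice models (Negahban et al., 2017). Alternating regressions arise in estimation with known marginals (Bickel et al., 1991). Our matching estimator uses the stack representation of a Markov chain (Wilson, 1996), and resembles the reconstructed trajectories of Fonteneau et al. (2010). Its analysis uses the branching structure of local times (Knight, 1963).

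Section 2 gives the model and identification, Section 3 the efficiency theory, and Section 4 the estimators. Section 5 works out two examples. Proofs are in the Appendix.

## 2 Causal model and identification

### 2.1 Preliminaries

We observe $n$ independent copies of $O=(S,W,A,X,\mathbb 1\{S\ne0\}Y)\sim P$. Here $S$ is the site, $W$ the baseline covariates, $A$ a binary treatment, $X$ the mediators and intermediate confounders, and $Y\in[-1,1]$ the outcome. All variables are Euclidean. Sites $1,\dots,J$ are sources. Site $0$ is a sample from the target and **may be absent**. We write $\mathcal S$ for the set of sites and $t=P(S=0)$.

Let $Q$ be the law of $W$ in the target, and $p_X(\cdot\mid a,w)$ the conditional law of $X$ there.

**A1** (S-admissibility and exchangeability). The law of $Y$ given $(A,W,X)$ is common to the sources and the target, with mean $m(A,W,X)$. In the target, $Y(a)\perp A\mid W$, and both treatments have positive probability given $W$.

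As in Zhang et al. (2026), the target average treatment effect is then
$$\theta=E_Qf(W),\qquad f(w)=h(1,w)-h(0,w),\qquad h(a,w)=\int m(a,w,x)\,p_X(dx\mid a,w).$$

### 2.2 Site-specific study heterogeneity

**A2** (Known heterogeneity at each site). For each $j\in\mathcal S$ there are known transformations $V_j(W)$ and $T_j(X)$, constant for $j=0$, such that

1. the law of $W$ given $S=j$ has a density with respect to $Q$ that depends only on $V_j$;
2. the law of $X$ given $(A,W,S=j)$ has a density with respect to $p_X$ that depends only on $(A,W,T_j)$.

The densities and the treatment mechanisms are unknown. Part 1 holds, for example, when trial $j$ enrolls members of the target with a probability that depends on $V_j$. Part 2 holds when the site acts only on causally first mediators $T_j$. It also describes mediators that settle into a joint equilibrium while the site acts only on $T_j$, as in chain graph models (Lauritzen and Richardson, 2002). The setting of Zhang et al. (2026) is $J=1$, $t>0$, $V_1=V$ and $T_1=X$.

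The two parts have the same form, so we treat them as two *layers*, using Table 1. Throughout, $H=2(2A-1)$.

**Table 1: Notation**

| | Covariate layer, $k=1$ | Mediator layer, $k=2$ |
|---|---|---|
| State $L_k$ | $W$ | $(A,W,X)$ |
| Part held fixed, $C_k$ | a constant | $(A,W)$ |
| Heterogeneity $V_{kj}$ | $V_j$ | $(A,W,T_j)$ |
| Target law $Q_k$ | $Q$ | $Q(dw)\,\tfrac12\,p_X(dx\mid a,w)$ |
| Centered effect $\varphi_k$ | $f-\theta$ | $H(m-h)$ |

Note that $E_{Q_k}(\varphi_k\mid C_k)=0$. By A2 there are functions $a_{kj}\ge0$ with
$$P(S=j,\,L_k\in d\ell)=a_{kj}(V_{kj})\,Q_k(d\ell).\tag{1}$$

**A3** (Pooled positivity). For some $\delta>0$ and both layers, $\sum_{j\neq0}a_{kj}\ge\delta$ and $\sum_ja_{kj}\le1/\delta$.

An individual source may thus exclude part of the target. Define
$$\omega_k=\frac1{\sum_ja_{kj}},\qquad e_{kj}=a_{kj}\omega_k,\qquad F_k=\omega_k\varphi_k .$$
Then $\omega_k$ is the density of $Q_k$ with respect to the pooled law of $L_k$, and $e_{kj}=P(S=j\mid L_k)$ is the selection score. We drop $k$ when a statement applies to either layer. Unmarked expectations, and the norm $\|\cdot\|$, refer to $P$ and $L_2(P)$.

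### 2.3 Identification through a Gibbs sampler

Consider the following move from a state $L$. Draw a site $j$ with probability $e_j(L)$. Then replace $L$ by the state of a random member of site $j$ who has the same value of $V_j$. With $B=(S,V_S)$, the transition operator is
$$Ku=\sum_je_j\,E_Q(u\mid V_j)=E\{E(u\mid B)\mid L\}.$$
This is a Gibbs sampler determined by the observed law, and the pooled law of $L$ is stationary for it. The operator $K$ is self-adjoint, satisfies $0\le K\le I$, and fixes functions of $C$. Its Dirichlet form is
$$\mathcal E(u)=E\{u\,(I-K)u\}=E\operatorname{Var}(u\mid B).$$

**Proposition 1** (Identification). *Under A1–A3, $\theta$ is determined by $P$ if and only if, in both layers, $E(Fu)=0$ for every square-integrable $u(L)$ with $\mathcal E(u)=0$.*

In particular, $\theta$ is identified if the only invariant functions of each chain are functions of $C$. This does not require a target sample, or a source that has the target's mediator mechanism.

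## 3 Efficiency theory

### 3.1 The efficiency bound

Let $\omega_Y=1/\sum_{j\ne0}a_{2j}$, and define
$$D_Y=\mathbb 1\{S\ne0\}\,\omega_YH\,(Y-m),\qquad u_k^{(N)}=\sum_{i<N}K_k^iF_k,\qquad \sigma_k^2=\sum_{i=0}^\infty E(F_k\,K_k^iF_k).$$
The terms of the last series are the autocovariances of $F_k$ along the stationary chain, and they are nonnegative. Regularity below refers to submodels that perturb each factor of the likelihood by a bounded score (Appendix A.2).

**Theorem 1** (Efficient influence function). *Assume A1–A3.*

1. *If $\sigma_1^2$ and $\sigma_2^2$ are finite, then $\theta$ is identified and the limits $D_k=\lim_N\{u_k^{(N)}-E(u_k^{(N)}\mid B_k)\}$ exist in $L_2(P)$. The efficient influence function is $D_Y+D_1+D_2$, and the efficiency bound is*
$$\sigma^2=E(D_Y^2)+\sigma_1^2+\sigma_2^2.$$
2. *If either series diverges, no estimator is regular at $P$.*

The term $i=0$ of $\sigma_1^2$ is the asymptotic variance of a weighted mean of $f$ that uses the true weights. The later terms are the price of not knowing how the sites were selected.

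In the setting of Zhang et al. (2026), write $l=E(f\mid V)$ and $e_S=P(S=1\mid V)$. The equations $(I-K_k)u=F_k$ are solved by $(l-\theta)/t+\omega_1(f-l)$ and by $\varphi_2/a_{20}$, where $\omega_1=(1-e_S)/t$. Substitution returns their Theorem 1.

### 3.2 Efficiency gains

Suppose $t>0$. Without knowledge of the $V_j$, the covariate layer contributes $\operatorname{Var}_Q(f)/t$ to the bound. To describe the gain, start the covariate chain at $W_0\sim Q$. Stop it the first time site $0$ is drawn, before making that move, and call the current state $W_*$.

**Corollary 1** (Efficiency gains). *Under A1–A3 with $t>0$, the state $W_*$ has law $Q$, and*
$$\frac{\operatorname{Var}_Q(f)}t-\sigma_1^2=\frac{E\{f(W_0)-f(W_*)\}^2}{2t}.\tag{2}$$
*If $a_{1j}=(1-t)b_j$ for $j\ge1$, with fixed functions $b_j>0$, then as $t\to0$,*
$$t\,\sigma_1^2\to\operatorname{Var}_Q\{E_Q(f\mid\mathcal I)\},\tag{3}$$
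*where $\mathcal I$ is the intersection of the $Q$-completed $\sigma$-fields generated by $V_1,\dots,V_J$.*

Equation (2) answers the question of the Introduction. For $J=1$, the state $W_*$ equals $W_0$ with probability $1-e_S$ and is otherwise an independent copy given $V$. The right side of (2) is then $t^{-2}E\{e_S(1-e_S)\operatorname{Var}(f\mid V)\}$, which is Lemma 1 of Zhang et al. (2026).

Equation (3) shows what merging loses. For the merged source the limit is $\operatorname{Var}_Q\{E_Q(f\mid V_1,\dots,V_J)\}$, so the target sample must account for the *union* of the reasons for heterogeneity. If site labels are kept, it need only account for their *intersection*.

### 3.3 A lower bound at every sample size

Theorem 1 gives no rate when a series diverges. For that case, consider the ordinary random-scan Gibbs sampler for $Q$,
$$\Pi u=\frac1{|\mathcal S|}\sum_{j\in\mathcal S}E_Q(u\mid V_j).$$
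Let $W^{(1)},W^{(2)},\dots$ be its stationary chain, and measure its error after $n$ steps by
$$G_n=\frac1n\max_{N\le n}E\Big|\sum_{i=1}^N\{f(W^{(i)})-\theta\}\Big|.$$
Put $\Gamma=|\mathcal S|\max_j\|a_{1j}\|_\infty\ge1$. For sites of equal size, $\Gamma$ is the largest density ratio between a site and the target.

**Theorem 2** (Finite-sample lower bound). *Assume A1–A3. For every $n$ there is a law $P'$ in the model, with target $Q'$ and effect $\theta'$, such that every estimator satisfies*
$$\max\Big[P\Big\{|\hat\theta-\theta|\ge\frac{G_n}{8\sqrt\Gamma}\Big\},\ P'\Big\{|\hat\theta-\theta'|\ge\frac{G_n}{8\sqrt\Gamma}\Big\}\Big]\ge\frac14 .$$
*Moreover, $\tfrac12\le dQ'/dQ\le\tfrac32$. The laws $P$ and $P'$ have the same distribution of $(S,V_S)$ and the same conditional distribution of the remaining data given $(S,W)$.*

The bound therefore applies even to an analyst who knows $f$ and is told that the law is one of these two.

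## 4 Proposed estimators

### 4.1 One-step estimation

**A4** (Mixing). In each layer there is $\gamma\in(0,1]$ such that $\mathcal E(v)\ge\gamma E\operatorname{Var}(v\mid C)$ for all square-integrable $v(L)$, and the function $u=\sum_{i\ge0}K^iF$ is bounded.

**Lemma 1** (Sufficient conditions for mixing). *Under A1–A3, a layer satisfies A4 in either of the following cases.*

1. *The target is sampled and $a_0\ge\delta$.*
2. *Every $a_j\ge\delta$. Each $V_j$ consists of $C$ and a subset of the other coordinates of $L$, and no coordinate lies in all these subsets. Given $C$, the other coordinates have a target density in $[1/\kappa,\kappa]$ with respect to a product probability measure, for some $\kappa<\infty$.*

Under A4, put $l_{kj}=E_{Q_k}(u_k\mid V_{kj})$. Since $u-Ku=F$, the efficient influence function is
$$D(O;\eta)=D_Y+\sum_{k=1}^2\Big[\omega_k\varphi_k-\sum_j\big(\mathbb 1\{S=j\}-e_{kj}\big)\,l_{kj}\Big],\tag{4}$$
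where $\eta=(m,h,\theta,a,l)$. In an estimate $\hat\eta$, we require $\hat a_{kj}\ge 0$ and $\hat l_{kj}$ to be functions of $V_{kj}$. The quantities $\hat\omega_k,\hat\omega_Y,\hat e_{kj},\hat\varphi_k$ are formed by substitution.

**Theorem 3** (First-order bias). *Assume A1–A4. Let $\hat\eta$ be fixed and bounded, with $\sum_{j\ne0}\hat a_{kj}$ bounded away from zero. Then $\hat\theta-\theta=-ED(O;\hat\eta)+\mathrm{Rem}$, where*
$$\begin{aligned}\mathrm{Rem}={}&E\big[\mathbb 1\{S\ne0\}(\hat\omega_Y-\omega_Y)H(m-\hat m)\big]+\sum_kE\big[(\hat\omega_k-\omega_k)(\hat\varphi_k-\varphi_k)\big]\\&+\sum_{k,j}E\big[(\hat\omega_k-\omega_k)(a_{kj}-\hat a_{kj})(u_k-l_{kj})+(\hat e_{kj}-e_{kj})(\hat l_{kj}-l_{kj})\big].\end{aligned}$$

The remainder is of second order. However, without target data $\omega$ is a density ratio for a population that was never sampled, and $l_j$ is defined through an operator equation. The following steps reduce both to supervised learning.

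**Step 1.** In each layer, fit the site labels with a model $\hat e_j=\tilde a_j(V_j)\,\tilde\omega$, where $\tilde\omega=1/\sum_j\tilde a_j$.

**Step 2.** Set $\hat a_{kj}=\hat e_{kj}/\hat\omega_k$, where
$$\hat\omega_1=\frac{\tilde\omega_1}{\hat E\tilde\omega_1},\qquad \hat\omega_2=\frac{\tilde\omega_2}{\hat E(\tilde\omega_2\mid A,W)}\cdot\frac{\hat\omega_1}{2\hat P(A\mid W)}.$$

**Step 3.** Fit $\hat m$ in the sources. Obtain $\hat h$ by regressing $\hat m$ on $(A,W)$ with weights $\hat\omega_2$. Let $\hat\theta$ be the $\hat\omega_1$-weighted mean of $\hat f$.

**Step 4.** In each layer, start from $\hat u=0$ and repeat the following $\lceil\log^2n\rceil$ times. For each $j$, obtain $\hat l_j$ by regressing $\hat u$ on $V_j$ in the pooled data with weights $\hat\omega$. Then replace $\hat u$ by $\hat\omega\hat\varphi+\sum_j\hat e_j\hat l_j$, truncated in absolute value at a constant no smaller than $2\|u\|_\infty$.

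**Step 5.** Cross-fit Steps 1–4 over a fixed number of equal folds (Chernozhukov et al., 2018). Let $\tilde\theta$ be the average of $\hat\theta+D(O_i;\hat\eta)$ over held-out observations.

Let $\varepsilon_n$ be the largest error among these fits. In Step 1 the error is $[E\sum_j(\sqrt{\hat e_j}-\sqrt{e_j})^2]^{1/2}$. For a regression or mean, it is the $L_2(P)$ distance from the population version of that same fit, with its response and weight functions held fixed.

**Theorem 4** (Weak convergence). *Assume A1–A4. Suppose the fitted functions are uniformly bounded, all fitted denominators are uniformly bounded away from zero, and $\varepsilon_n\log n=o_P(n^{-1/4})$. Then $\tilde\theta$ is regular and efficient:*
$$\sqrt n(\tilde\theta-\theta)\xrightarrow{d}\mathcal N(0,\sigma^2).$$
*The mean of $D(O_i;\hat\eta)^2$ over held-out observations is consistent for $\sigma^2$.*

Up to the logarithm, this is the rate requirement of the single-source estimator.

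### 4.2 Estimation without a mixing assumption

We now give a converse to Theorem 2. Suppose that there is no target sample, each $T_j$ is constant, every source randomizes with probability $1/2$, and every $a_{1j}\ge\delta$. Then $E(HY\mid S,W)=f(W)$. We consider two designs.

- **Finite strata.** The variables $V_1,\dots,V_J$ take $d$ values in total.
- **Staggered strata.** There are two sources and a count $R=R(W)\in\{0,1,2,\dots\}$, with $V_1=\lfloor R/2\rfloor$ and $V_2=\lceil R/2\rceil$. The probabilities $p_r=Q(R=r)$ are positive, with $p_0\ge\delta$, and are otherwise arbitrary.

In the second design, two trials recruit on the same ordered variable using bands that are offset. In both designs $W$ may have other coordinates, on which $f$ may depend arbitrarily.

The estimator runs the sampler on the participants themselves. Start from the first observation in the finite design, and from level $R=0$ in the staggered design. At each of $N=\lfloor c_*n\rfloor$ steps, choose a source $j$ uniformly at random. Move to the first unused participant of that source with the current value of $V_j$. Let $\check\theta$ be the mean of $HY$ over these $N$ participants, or $0$ if some step finds no match.

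**Theorem 5** (Finite-sample upper bound). *Assume A1–A3 and the conditions of this subsection, and let $0<\alpha<1/4$. Take $c_*=\alpha\delta^2/(2d)$ for finite strata and $c_*=\alpha^2\delta^2/64$ for staggered strata. There is a constant $c$, depending only on $(\alpha,\delta,c_*)$, such that for every such law and every $n\ge1/c_*$,*
$$P\big\{|\check\theta-\theta|>c\,(G_n+n^{-1/2})\big\}\le\alpha .$$

The term $n^{-1/2}$ comes from outcome noise. Apart from it, Theorems 2 and 5 agree up to constants at each law, although $\check\theta$ uses no information about how fast the chain mixes. In these designs, $n$ selected observations are worth the same as order $n$ steps of Gibbs sampling.

## 5 Examples

### 5.1 Two sources with different reasons

Let $W=(W_1,W_2)$ be symmetric signs with correlation $\rho\in(-1,1)$, and take $V_j=W_j$ and $f=(W_1+W_2)/2$. Suppose that, unknown to the analyst, $a_{11}=a_{12}=(1-t)/2$. Then $Kf=\tfrac12(1-t)(1+\rho)f$, so
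$$\sigma_1^2=\frac{\operatorname{Var}_Q(f)}{t+(1-t)(1-\rho)/2}.$$
Merging the sources forces $V=W$ and gives $\operatorname{Var}_Q(f)/t$. For $t=0.1$ and $\rho=0.2$, keeping the labels divides this part of the variance by $4.6$. At $t=0$ it remains finite.

### 5.2 Slow rates under perfect overlap

Fix $\beta>0$, and take $\kappa$ sufficiently large and $\delta$ sufficiently small. Let $\mathcal P_\beta$ consist of the staggered designs of Theorem 5 with $\kappa^{-1}\le(r+1)^{1+\beta}p_r\le\kappa$ for all $r$.

**Corollary 2** (Minimax rates). *For fixed $0<\alpha<1/4$, the smallest error that an estimator can guarantee with probability $1-\alpha$ throughout $\mathcal P_\beta$ has exact order*
$$n^{-\beta/(\beta+2)}\quad(\beta<2),\qquad\sqrt{\log n/n}\quad(\beta=2),\qquad n^{-1/2}\quad(\beta>2).$$
*The estimator $\check\theta$ attains these orders without knowing $\beta$.*

Slow rates for weighted estimators are usually caused by limited overlap (Khan and Tamer, 2010). Here all density ratios are bounded above and below. The difficulty is that the size of a remote stratum can be learned only through a long chain of comparisons between the two trials.

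## 6 Discussion

When sources differ from a target for different reasons, merging them discards information, and a Gibbs sampler measures how much. If the reasons have nothing in common and the sampler mixes, the sources can correct one another without a target sample.

The transformations $V_j$ and $T_j$ must be known. Without target data, selection that is shared by every source cannot be detected. We attain the exact constant only under A4 and nuisance rate conditions, and we prove the converse to Theorem 2 only for the two designs of Section 4.2. The matching estimator uses a small fraction of the data and serves to establish rates. We have not studied either estimator numerically.

## References

Arnold, B. C. and Press, S. J. (1989). Compatible conditional distributions. *J. Amer. Statist. Assoc.* 84.

Bareinboim, E. and Pearl, J. (2016). Causal inference and the data-fusion problem. *Proc. Natl. Acad. Sci.* 113.

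Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. R. Stat. Soc. B* 36.

Bickel, P. J., Ritov, Y. and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Ann. Statist.* 19.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Fonteneau, R., Murphy, S. A., Wehenkel, L. and Ernst, D. (2010). Model-free Monte Carlo-like policy evaluation. *AISTATS*.

Gill, R. D., Vardi, Y. and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.* 16.

Graham, E., Carone, M. and Rotnitzky, A. (2024). Towards a unified theory for semiparametric data fusion with individual-level data. arXiv:2409.09973.

Greenwood, P. E., McKeague, I. W. and Wefelmeyer, W. (1998). Information bounds for Gibbs samplers. *Ann. Statist.* 26.

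Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104.

Knight, F. B. (1963). Random walks and a sojourn density process of Brownian motion. *Trans. Amer. Math. Soc.* 109.

Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. *ICLR*.

Lauritzen, S. L. and Richardson, T. S. (2002). Chain graph models and their causal interpretations. *J. R. Stat. Soc. B* 64.

Li, S. and Luedtke, A. (2023). Efficient estimation under data fusion. *Biometrika* 110.

Negahban, S., Oh, S. and Shah, D. (2017). Rank centrality: ranking from pairwise comparisons. *Oper. Res.* 65.

Qiu, H., Tchetgen Tchetgen, E. and Dobriban, E. (2024). Efficient and multiply robust risk estimation under general forms of dataset shift. arXiv:2306.16406.

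Rudolph, K. E. and van der Laan, M. J. (2017). Robust estimation of encouragement design intervention effects transported across sites. *J. R. Stat. Soc. B* 79.

Rudolph, K. E., Williams, N., Stuart, E. and Díaz, I. (2025). Improving efficiency in transporting average treatment effects. arXiv:2304.00117.

van der Vaart, A. W. (1991). On differentiable functionals. *Ann. Statist.* 19.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wilson, D. B. (1996). Generating random spanning trees more quickly than the cover time. *STOC*.

Zhang, X., Rudolph, K. E., Pike, J. R., Liu, R., Santacatterina, M. and Díaz, I. (2026). More efficient transportation of causal effects using mediators. arXiv preprint, October 2026.

## A Appendix

### A.1 Identification of $\theta$

We first construct a perturbation that is used throughout. Fix a layer and a bounded function $u(L)$. Subtracting a function of $C$ changes neither $u-E(u\mid B)$ nor $E(Fu)$, so assume $E_Q(u\mid C)=0$. For $|\epsilon|\,\|u\|_\infty\le1/2$, define
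$$\frac{dP_\epsilon}{dP}=\frac{1+\epsilon u}{1+\epsilon E(u\mid B)}.\tag{5}$$
This changes only the conditional law of $L$ given $B$. By (1), $P_\epsilon$ is generated by the target $(1+\epsilon u)Q_k$ and the functions $a_j/\{1+\epsilon E_Q(u\mid V_j)\}$. It therefore satisfies A1–A3 with $\delta/2$. Among the target components, only $Q$ changes if $k=1$, and only $p_X$ changes if $k=2$. In both cases,
$$\theta_\epsilon=\theta+\epsilon E(Fu).\tag{6}$$

*Proof of Proposition 1.* Suppose $\mathcal E(u)=0$ and $E(Fu)\ne0$. Then $u$ is almost surely a function of $B$, as are its truncations, so we may take $u$ bounded. Now (5) gives $P_\epsilon=P$, while (6) gives $\theta_\epsilon\ne\theta$.

Conversely, let a second specification, marked by primes, generate the same $P$. Then $m'=m$ almost surely and $a_j'\omega'=e_j=a_j\omega$. The bounded function $z=\omega'/\omega$ thus equals $a_S/a_S'$ almost surely, so $\mathcal E(z)=0$. Since $E_{Q_2'}(Hh)=E_{Q'}f$,
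$$\theta'-\theta=E_{Q_1'}\varphi_1+E_{Q_2'}\varphi_2=E(F_1z_1)+E(F_2z_2)=0.\qquad\square$$

### A.2 The efficient influence function

*Proof of Theorem 1.* Factor the likelihood along the increasingly informative variables $B_1$, $(S,W)$, $B_2$, $(S,L_2)$, $O$. The first and third factors vary freely and do not affect $\theta$. The second is determined by $Q$ and the fourth by $p_X$, and we perturb them by (5). The fifth is the common outcome law. We multiply each of the first, third and fifth factors by $1+\epsilon s$, with its own bounded and conditionally centered $s$. These perturbations can be made simultaneously, and their scores form five orthogonal linear spaces.

An outcome score has the form $\mathbb 1\{S\ne0\}s(L_2,Y)$, and $D_Y$ is one such score. Because $P(S\ne0\mid L_2)\,\omega_Y=\omega_2$, the derivative of $\theta$ along an outcome score is its inner product with $D_Y$. In layer $k$ the score is $u-E(u\mid B)$, its variance is $\mathcal E(u)$, and the derivative is $E(Fu)$ by (6).

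Let $\mu$ be the spectral measure of $F$ for $K$, so that $\sigma_k^2=\int_{[0,1]}(1-x)^{-1}\mu(dx)$. Suppose this is finite. Then $\mu\{1\}=0$, and by dominated convergence,
$$\mathcal E(u^{(N)}-u^{(N')})=\int\frac{(x^N-x^{N'})^2}{1-x}\,\mu(dx)\to0 .$$
Hence $D_k$ exists and lies in the closure of the scores of layer $k$. Similarly, $ED_k^2=\lim_N\mathcal E(u^{(N)})=\sigma_k^2$. For every $v$,
$$E[D_k\{v-E(v\mid B)\}]=\lim_NE\{v\,(I-K)u^{(N)}\}=\lim_NE\{v\,(F-K^NF)\}=E(Fv).$$
This verifies the condition of Proposition 1 and shows that $D_Y+D_1+D_2$ is the canonical gradient. Orthogonality gives its variance.

Suppose instead that $b_N=E(Fu^{(N)})\to\infty$. The spectral theorem gives $\mathcal E(u^{(N)})\le b_N$. By truncation, for every $b$ there is then a bounded $u$ with $\{E(Fu)\}^2>b\,\mathcal E(u)$. If $\mathcal E(u)=0$, the path (5) changes $\theta$ linearly without changing $P$, which precludes regularity. Otherwise, apply the convolution theorem (van der Vaart, 1998, Theorem 8.8) to (5). The limit law of a regular estimator must have a normal convolution factor of variance at least $b$. It therefore gives every unit interval mass at most $(2\pi b)^{-1/2}$. No probability law does this for all $b$. $\square$

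### A.3 Efficiency gains

*Proof of Corollary 1.* The chain stops almost surely because $e_0\ge t\delta$. Write $E_j=E_Q(\cdot\mid V_j)$. For bounded $v$, let $\bar v(w)=E\{v(W_*)\mid W_0=w\}$. Conditioning on the first draw gives $\bar v=e_0v+\sum_{j\ge1}e_jE_j\bar v$, that is,
$$t\bar v+\sum_{j\ge1}a_j(\bar v-E_j\bar v)=tv.\tag{7}$$
Integrating against $Q$ yields $E_Q\bar v=E_Qv$, so $W_*\sim Q$.

Take $v=\varphi_1$. Then $E_0\bar v=0$, and (7) reads $(I-K)\bar v=tF$. The series for $\sigma_1^2$ telescopes, and $K^N(I-K)\to0$ in operator norm. Thus
$$t\sigma_1^2=E(F\bar v)=E_Q(\varphi_1\bar v)=\operatorname{Cov}\{f(W_0),f(W_*)\},$$
which gives (2).

The operator $\Lambda=\sum_{j\ge1}b_j(I-E_j)$ is bounded, self-adjoint and nonnegative on $L_2(Q)$. Its kernel consists of the $\mathcal I$-measurable functions. By (7), $\bar v=t\{t+(1-t)\Lambda\}^{-1}\varphi_1$. As $t\to0$, the spectral theorem shows that $\bar v$ converges to the projection of $\varphi_1$ on that kernel. This proves (3). $\square$

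### A.4 The finite-sample lower bound

Let $\mathcal E_0(v)=E_Q\{v(I-\Pi)v\}$. In the covariate layer,
$$\mathcal E(v)=\sum_jE_Q\{a_j\operatorname{Var}_Q(v\mid V_j)\}\le\Gamma\,\mathcal E_0(v).$$

**Lemma 2.** *If $\{E_Q(\phi v)\}^2\le b\,\mathcal E_0(v)$ for all $v\in L_2(Q)$, then $E\{\sum_{i\le N}\phi(W^{(i)})\}^2\le2Nb$.*

*Proof.* Take $v=\sum_{i<N}\Pi^i\phi$. Since $0\le\Pi\le I$, we have $\mathcal E_0(v)\le E_Q(\phi v)$, and hence $E_Q(\phi v)\le b$. Each $E_Q(\phi\,\Pi^i\phi)$ is nonnegative, so the second moment is at most $2N\,E_Q(\phi v)$. $\square$

**Lemma 3.** *If $|u|\le1$ and $\mathcal E_0(u)\le2/n$, the conclusion of Theorem 2 holds with $|E_Q(\varphi_1u)|$ in place of $G_n$.*

*Proof.* Apply (5) to $u-E_Qu$ with $\epsilon=1/(4\sqrt\Gamma)$, and call the result $P'$. It has the stated properties, and
$$\chi^2(P',P)\le4\epsilon^2\mathcal E(u)\le\frac1{2n}.$$
The Kullback–Leibler divergence between the $n$-fold products is thus at most $1/2$. By Pinsker's inequality, the two error probabilities of any test sum to at least $1/2$. By (6), $|\theta'-\theta|=\epsilon|E_Q(\varphi_1u)|$. Apply this to the test that selects the parameter value nearer to $\hat\theta$. $\square$

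*Proof of Theorem 2.* Let $N\le n$ attain the maximum in $G_n$, and let $\xi$ be the sign of $\sum_{i\le N}\varphi_1(W^{(i)})$. Define
$$u(w)=\frac1n\sum_{i=1}^NE(\xi\mid W^{(i)}=w).$$
Then $|u|\le1$, and by stationarity $E_Q(\phi u)=n^{-1}E\{\xi\sum_{i\le N}\phi(W^{(i)})\}$ for every $\phi\in L_2(Q)$. Taking $\phi=\varphi_1$ gives $E_Q(\varphi_1u)=G_n$.

Now take $\phi=(I-\Pi)u$. By the Cauchy–Schwarz inequality, Lemma 2 applies with $b=\mathcal E_0(u)$, so
$$\mathcal E_0(u)=E_Q(\phi u)\le n^{-1}\{2N\mathcal E_0(u)\}^{1/2}.$$
Hence $\mathcal E_0(u)\le2/n$, and Lemma 3 completes the proof. $\square$

### A.5 The one-step estimator

*Proof of Lemma 1.* By A3, $Q(\cdot\mid C)\ge\delta^2P(\cdot\mid C)$. In case 1, $e_0\ge\delta^2$, so $K\ge\delta^4P(\cdot\mid C)$ as kernels.

In case 2, let $\nu$ be the product measure. Each site is drawn with probability at least $\delta^2$, and its move dominates $\kappa^{-2}$ times a fresh draw of its free coordinates from $\nu$. Using every site once refreshes all coordinates. Thus $K^{|\mathcal S|}\ge(\delta/\kappa)^{2|\mathcal S|}\nu$, and $\nu\ge\kappa^{-1}\delta^2P(\cdot\mid C)$.

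In both cases $K^r=cP(\cdot\mid C)+(1-c)K'$ for some $r\ge1$, some $c\in(0,1)$, and a Markov kernel $K'$ preserving the law of $L$. The subspace $\{v:E(v\mid C)=0\}$ is $K$-invariant and contains $F$. On it, $K^r$ has norm at most $1-c$ in both $L_2$ and $L_\infty$. The first bound and self-adjointness give $\gamma>0$. The second shows that $u$ is bounded. $\square$

*Proof of Theorem 3.* The outcome term of $D(O;\hat\eta)$ has expectation equal to the first term of $\mathrm{Rem}$ plus $\theta-E_{Q_2}(H\hat m)$. In each layer,
$$E(\hat\omega\hat\varphi)=E\{(\hat\omega-\omega)(\hat\varphi-\varphi)\}+E_Q\hat\varphi+E(\hat\omega\varphi).$$
Since $E_{Q_1}\hat\varphi_1+E_{Q_2}\hat\varphi_2=E_{Q_2}(H\hat m)-\hat\theta$, the middle terms combine with $\theta-E_{Q_2}(H\hat m)$ to give $\theta-\hat\theta$. The last part of (4) contributes
$$\sum_jE\{(\hat e_j-e_j)(\hat l_j-l_j)\}+\sum_jE\{(\hat e_j-e_j)l_j\}.$$

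Put $d_j=u-l_j$. The equation $(I-K)u=F$ says that $\varphi=\sum_ja_jd_j$. Also $\sum_j(\hat e_j-e_j)=0$, and $E\{\omega\,b(V_j)\,d_j\}=0$ for every bounded $b$. The terms not yet accounted for are therefore
$$E(\hat\omega\varphi)+\sum_jE\{(\hat e_j-e_j)l_j\}=\sum_jE\{\hat\omega(a_j-\hat a_j)d_j\}=\sum_jE\{(\hat\omega-\omega)(a_j-\hat a_j)d_j\}.\qquad\square$$

*Proof of Theorem 4.* Condition on one training sample. Implied constants depend only on the assumed bounds, $\gamma$ and $J$.

*Weights.* Let $y=(\omega/\tilde\omega)^{1/2}$, which is bounded. The variable $y\,(\hat e_S/e_S)^{1/2}=(\tilde a_S/a_S)^{1/2}$ is a function of $B$. Conditional expectation minimizes squared error, so
$$\gamma E\operatorname{Var}(y\mid C)\le\mathcal E(y)\le E\big[y^2\{1-(\hat e_S/e_S)^{1/2}\}^2\big]\le\|y\|_\infty^2\,\varepsilon_n^2.$$
With $b(C)=E(y\mid C)^2$, this gives $\|\omega-b\tilde\omega\|\lesssim\varepsilon_n$. Taking conditional expectations given $C$ yields $\|b-E(\omega\mid C)/E(\tilde\omega\mid C)\|\lesssim\varepsilon_n$. Now $E\omega_1=1$ and $E(\omega_2\mid A,W)=\omega_1/\{2P(A\mid W)\}$. Step 2 therefore gives $\|\hat\omega-\omega\|\lesssim\varepsilon_n$ in both layers. Since $\|\hat e_j-e_j\|\le2\varepsilon_n$, the same order holds for $\hat a_j$ and $\hat\omega_Y$.

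*Regressions.* For bounded $v$ and any regressor $U=U(L)$,
$$\Big\|\frac{E(\hat\omega v\mid U)}{E(\hat\omega\mid U)}-E_Q(v\mid U)\Big\|\lesssim\|v\|_\infty\|\hat\omega-\omega\|.$$
Also, $E_Q(\cdot\mid U)$ is a bounded operator on $L_2(P)$ by A3. Hence $\hat h$, $\hat\theta$ and $\hat\varphi$ have errors $O(\varepsilon_n)$.

Before truncation, each update in Step 4 equals $F+K\hat u$ up to an error of norm $O(\varepsilon_n)$. The exact iterates $u^{(i)}=u-K^iu$ are bounded by $2\|u\|_\infty$, so truncation does not increase the distance to them. As $\|K\|\le1$, the error after $i$ updates is $O(i\varepsilon_n)$. Finally, $\|u^{(i)}-u\|\le(1-\gamma)^i\|u\|$. It follows that $\|\hat l_j-l_j\|\lesssim\varepsilon_n\log^2n+n^{-1}$.

*Conclusion.* Theorem 3 gives $|\mathrm{Rem}|\lesssim\varepsilon_n^2\log^2n+\varepsilon_n/n=o_P(n^{-1/2})$. Moreover, $\|D(\cdot;\hat\eta)-D(\cdot;\eta)\|=o_P(1)$. Chebyshev's inequality on each held-out fold yields
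$$\tilde\theta-\theta=\frac1n\sum_iD(O_i;\eta)+o_P(n^{-1/2}),$$
together with consistency of the variance estimator. Asymptotic linearity in the canonical gradient implies regularity and efficiency (van der Vaart, 1998, Lemma 25.23). $\square$

### A.6 The matching estimator

*Proof of Theorem 5.* For each stratum $s=(j,v)$, take an infinite stack of independent records from $P(\cdot\mid S=j,V_j=v)$. The available participants can be generated by drawing multinomial stratum counts $n_s$, independently of the stacks, and keeping the top $n_s$ records of each stack.

Run the algorithm on the infinite stacks. This ideal walk is independent of the counts. It uses a fresh record at each step, so by (1) its covariates form a chain with kernel $\Pi$. The actual walk agrees with it unless the number $M_s$ of records drawn from some stack exceeds $n_s$. Call that event *failure*.

In both designs the initial law has density at most $1/\delta$ with respect to $Q$, where in the staggered design we take it to be $Q(\cdot\mid R=0)$. The terms $HY-f(W)$ are martingale differences with variance at most $4$. The ideal average therefore has mean absolute error at most
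$$\frac{nG_n}{\delta N}+\frac2{\sqrt N}.$$
Since $N\ge c_*n/2$, Markov's inequality proves the theorem once failure is shown to have probability at most $\alpha/2$.

*Finite strata.* Let $q_s=Q(V_j=v)$, discarding strata of probability zero. Then $EM_s\le Nq_s/\delta$. The count $n_s$ is binomial with $n-1$ trials and success probability at least $\delta q_s$, so $E\{1/(n_s+1)\}\le1/(n\delta q_s)$. By independence,
$$P(\text{failure})\le\sum_sE\frac{M_s}{n_s+1}\le\frac{dN}{\delta^2n}\le\frac\alpha2.$$

*Staggered strata.* Index the strata by $r\ge0$, where stratum $r$ is $R\in\{r-1,r\}$. Its target probability is $q_r=p_{r-1}+p_r$, with $p_{-1}=0$. Put
$$c_r=\frac{p_{r-1}p_r}{2q_r},\qquad x_r=\sum_{i=1}^r\frac1{c_i}.$$
The level of the ideal walk is an irreducible, positive recurrent birth–death chain. From level $r$ it moves down with probability $c_r/p_r$ and up with probability $c_{r+1}/p_r$.

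Extend the walk until its $N$th return to level $0$, counting a step that stays at $0$ as a return. This takes at least $N$ steps. Let $\nu_r$ count the steps taken from level $r$, and $U_r$ the steps from $r-1$ to $r$. Then $\nu_0=N$ and $M_r\le\nu_{r-1}+\nu_r$, with $\nu_{-1}=0$.

Represent the level chain by an independent sequence of instructions (down, stay, up) at each level. Level $r\ge1$ uses its instructions exactly through its $U_r$th "down". By induction, $U_r$ depends only on the instructions at lower levels. Given those, $\nu_r$ is a sum of $U_r$ independent geometric variables with mean $p_r/c_r$ and variance at most $(p_r/c_r)^2$. By Wald's identity, the conditional mean of $U_{r+1}$ is $U_rc_{r+1}/c_r$. Hence $Z_r=U_r/c_r$ is a nonnegative martingale with mean $z=N/p_0$, and
$$E(\nu_r/p_r-Z_r)^2\le z/c_r.$$

Set $\zeta=\alpha/4$ and $\lambda=n\delta/4$. The choice of $c_*$ gives $z\le\zeta^2\lambda$, and $n\ge1/c_*$ gives $\lambda\delta\ge\zeta^{-2}$. Let $r^*$ be the first $r$ with $x_r>\zeta\lambda$. Consider four events.

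1. The walk reaches $r^*$. By the gambler's ruin formula, one excursion does so with probability $1/(p_0x_{r^*})$. The event has probability at most $z/(\zeta\lambda)\le\zeta$.
2. Some $Z_r$ exceeds $\lambda$. By Doob's inequality, this has probability at most $\zeta^2$.
3. Some $1\le r<r^*$ has $|\nu_r/p_r-Z_r|>\lambda$. By Chebyshev's inequality, this has probability at most $zx_{r^*-1}/\lambda^2\le\zeta^3$.
4. Some $r\le r^*$ has $n_r<2\lambda q_r$. Since $En_r\ge4\lambda q_r$, Chebyshev's inequality bounds this probability by $\sum_{r\le r^*}1/(\lambda q_r)$. Using $q_r\ge p_{r-1}$ and $1/p_r\le1/(2c_r)$ for $r\ge1$, the sum is at most $\lambda^{-1}(2/\delta+x_{r^*-1}/2)\le2\zeta^2+\zeta/2$.

These bounds sum to at most $2\zeta=\alpha/2$. Outside the four events, $\nu_r\le2\lambda p_r$ for all $r$, and $\nu_r=0$ for $r\ge r^*$. Then $M_r\le2\lambda q_r\le n_r$ for $r\le r^*$, and $M_r=0$ for $r>r^*$. Thus the walk does not fail. $\square$

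### A.7 Minimax rates

*Proof of Corollary 2.* Let $M=\lceil n^{1/(\beta+2)}\rceil$ and $\Sigma=\sum_{r=1}^Mr^{1-\beta}$. In all three cases the claimed order is $(\Sigma/n)^{1/2}$. Since $\Sigma\gtrsim M^{2-\beta}$, we have $M^{-\beta}\lesssim(\Sigma/n)^{1/2}$ and $M^4\lesssim n\Sigma$. Writing $v_r=E_Q(v\mid R=r)$, the law of total variance gives
$$\mathcal E_0(v)=E_Q\operatorname{Var}_Q(v\mid R)+\sum_{r\ge1}c_r(v_r-v_{r-1})^2,\qquad c_r\asymp r^{-1-\beta}.$$

For the upper bound, let $\phi=\{\varphi_1-E_Q(\varphi_1\mid R\le M)\}\mathbb 1\{R\le M\}$. This function is bounded and centered, and $E_Q|\varphi_1-\phi|\lesssim M^{-\beta}$. Summation by parts gives
$$E_Q(\phi v)=E_Q\{\phi\,(v-v_R)\}+\sum_{r=1}^M(v_r-v_{r-1})\,E_Q(\phi\,\mathbb 1\{R\ge r\}).$$
The last expectation is $O(r^{-\beta})$. By the Cauchy–Schwarz inequality, $\{E_Q(\phi v)\}^2\lesssim\Sigma\,\mathcal E_0(v)$. Lemma 2 now gives $G_n\lesssim M^{-\beta}+(\Sigma/n)^{1/2}$ uniformly over $\mathcal P_\beta$, and Theorem 5 applies.

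For the lower bound, take $p_r\propto(r+1)^{-1-\beta}$, $a_{11}=a_{12}=1/2$ and $Y=A\,\mathbb 1\{R\ge1\}$, so that $f=\mathbb 1\{R\ge1\}$. Let
$$u=\frac{c}{\sqrt{n\Sigma}}\sum_{r=1}^Mr\,\mathbb 1\{R\ge r\}.$$
Then $\|u\|_\infty\lesssim c$ and $\mathcal E_0(u)\lesssim c^2/n$, so Lemma 3 applies for a small fixed $c>0$. Both of its laws belong to $\mathcal P_\beta$, because $dQ'/dQ\in[1/2,3/2]$ and $a'_{1j}\in[1/3,1]$. Finally,
$$E_Q(\varphi_1u)=\frac{c\,p_0}{\sqrt{n\Sigma}}\sum_{r=1}^Mr\,Q(R\ge r)\asymp(\Sigma/n)^{1/2}.\qquad\square$$
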